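# Closed-Form Control with Arbitrarily Many Operational Constraints: Existence and Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form control barrier function (CBF) designs enforce box limits with linear filters and one bank of clips. They apply to minimum-phase systems with as many limited outputs as inputs. This paper removes both restrictions and quantifies the cost. The *price* of a design is the worst-case factor by which it becomes active before the limits are reached.

Consider a stable baseline loop of order $n$, with $m$ commands and any number of symmetric limits, whose transfer matrix has full column rank on the imaginary axis and at infinity. We prove that a closed-form design, safe for the nominal system started from rest, always exists with price $O(\sqrt m\,n\ln 3n)$. The bound is independent of the number of limits and of all pole and zero locations. For fixed $m$ it is optimal in this class of designs, up to the logarithm.

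For slowly varying commands, the optimal price tends to a Banach space projection constant. Its worst-case values for one, two and three commands are $1$, $4/3$ and $(1+\sqrt5)/2$. Finally, for some single-input plants, every safe augmentation triggered by $k$ linear conditions has price at least $c\sqrt{n/\ln(kn)}$, even if it uses online optimization.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ \pi$ | Command and augmentation, in $\mathbb R^m$ |
| $z$ | Limited outputs, including limited inputs, in $\mathbb R^p$ |
| $N$ | Baseline closed-loop transfer matrix from $r$ to $z$ |
| $F,\ Q$ | Linear filters before and after the clips |
| $\Lambda,\ \Lambda_0$ | Optimal price for arbitrary and for slow commands |
| $\lVert T\rVert$ | Peak-to-peak gain of $T$ |
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm |
| $\lVert T\rVert_{1,2}$ | $\int\lvert g(t)\rvert\,dt$, where $g$ is the kernel of a vector function $T$ |
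| $G^\sim(s)$ | $G(-s)^T$ |
| $\mathbb C_+,\ \xi,\ \iint$ | Open right half-plane, $\operatorname{Re}s$, and area integral over $\mathbb C_+$ |
| $\lesssim,\ \asymp$ | One-sided and two-sided bounds up to absolute constants |

## I. Introduction

Explicit constraint enforcement is attractive in flight control because it can be verified with linear tools. Menner and Lavretsky [1] obtain such a law from CBFs. In their design the plant is driven, through a stable linear system, by a clipped signal, and the clip levels alone imply the operational limits. Their construction needs a square, minimum-phase set of limited outputs. An aircraft with both actuator and envelope limits has more limits than inputs, and [1] leaves the feasibility of that case to future work. This paper asks whether linear filters and clips can enforce such limits, and how much of the operating envelope they must disturb to do so.

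### A. Related Work

CBF safety filters generally solve a quadratic program online [2]. Explicit solutions are known for parallel constraint families with independent input directions [3] and for integrator chains [4]. Yoon et al. [5] characterize the feasibility of a CBF governor with input and output limits. They assume minimum phase and, when necessary, recover feasibility by relaxing the input limits. Reference governors [6] handle general limits, typically by online prediction or invariant-set tests. To our knowledge, no earlier work bounds the conservatism of closed-form designs by the dimensions alone.

Peak-gain conditions are standard in $\ell_1$ control [7], and we use the bound on peak gain by Hankel singular values [8]. The theory of projection constants [9–12] supplies the static constants. Dimension-dependent estimates in the Wiener algebra appear in Nikolski's work on condition numbers [13]. Our proof draws on area-integral estimates for Hankel operators [14] and on the use of positive-real functions to build analytic cutoffs, as in Jones [15]. The last lower bound uses classical estimates for trigonometric polynomials [16, 17].

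### B. Contribution

We identify the optimal price as a causal projection constant of the baseline system. The main result, Theorem 1, bounds it in terms of $n$ and $m$ alone, under the rank condition in Assumption 1. Minimum phase, open-loop stability and compatibility of the limits are not assumed.

Theorem 2 shows that linear growth in $n$ is unavoidable for these designs, and that a single clip forces quadratic growth. Theorem 3 shows that a square system satisfying Assumption 1 has price one exactly when it is minimum phase. Theorem 4 gives the exact price in the limit of slow commands. Theorem 5 proves a polynomial loss for a much larger class of augmentations, including affine CBF quadratic programs with polynomially many constraints.

## II. Problem Formulation

Call a transfer matrix *stable* if it is real-rational and proper, with all poles in the open left half-plane. Consider a baseline closed loop with an augmented command,

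$$z=N(r+\pi),\qquad |z_i(t)|\le1,\quad i=1,\dots,p, \tag{1}$$

where $N$ is stable, of size $p\times m$, and of McMillan degree at most $n$, with $n\ge1$. For example, the plant $\dot x=Ax+Bu$, $z=Cx+Du$ with the stabilizing law $u=-Kx+r+\pi$ gives

$$N(s)=D+(C-DK)(sI-A+BK)^{-1}B. \tag{2}$$

Signals are defined on $\mathbb R$, and $\|z\|_\infty=\max_i\operatorname{ess\,sup}_t|z_i(t)|$. If the kernel of $T$ is a finite measure on $\mathbb R$, possibly noncausal, then $\|T\|=\max_i\sum_j\|T_{ij}\|$, where $\|T_{ij}\|$ is total variation.

**Definition 1 (Clip filter).** A clip filter with $k$ clips is a pair of stable matrices $Q$ and $F$, of sizes $m\times k$ and $k\times m$, with

$$QF=I_m,\qquad \|NQ\|\le1. \tag{3}$$

It generates the augmentation

$$\pi=Q\operatorname{sat}(Fr)-r, \tag{4}$$

where $\operatorname{sat}$ clips each component to $[-1,1]$.

The first condition in (3) gives $\pi=0$ as long as no clip has saturated. The second enforces (1) for every command, whatever values the clips deliver.

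**Definition 2 (Price).** The price of a clip filter is

$$\|F\|_N=\sup\{\|Fr\|_\infty:\ r\text{ bounded},\ \|Nr\|_\infty\le1\}. \tag{5}$$

Its infimum over all clip filters is $\Lambda$. Restricting (5) to commands with spectrum in $[-\Omega,\Omega]$ defines $\Lambda_\Omega$, and $\Lambda_0=\lim_{\Omega\downarrow0}\Lambda_\Omega$.

Thus a filter of price $\Pi$ is inactive on every baseline trajectory that stays within the fraction $1/\Pi$ of the limits. For any larger fraction, some such trajectory saturates a clip.

**Assumption 1.** $N(s)$ has full column rank on the imaginary axis and at $s=\infty$.

For (2), this holds if every actuator is limited and $(C,A)$ has no unobservable mode on the imaginary axis. It also holds whenever $r+\pi$ is among the limited outputs.

**Remark 1.** Definition 1 also describes designs with feedback around the clips, provided safety is certified from the clip levels alone. Then $Q$ maps the clip outputs to $r+\pi$, and $F$ maps $r$ to the clip inputs during unsaturated operation. The state feedback law of [1], with barrier polynomials $\phi_i$, has

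$$NQ=\operatorname{diag}\big(\phi_i(0)/\phi_i(s)\big),\qquad F=Q^{-1}.$$

Place all barrier roots at $-\alpha$ and let $\rho$ be the largest relative degree. Bernstein's inequality bounds the band-limited price by $(1+\Omega/\alpha)^\rho$. Hence the CBF-able systems of [1], whose inputs are unlimited, have $\Lambda_\Omega=1$ for every finite $\Omega$.

## III. Generic Augmentation Design

The price has a geometric meaning.

**Lemma 1.** *Under Assumption 1,*

$$\Lambda=\inf\|NQ\|\,\|\tilde F\|, \tag{6}$$

*where $Q$ is stable, $\tilde F$ has a possibly noncausal finite measure as its kernel, $\tilde FN$ is stable, and $Q\tilde FN=I$. Each product $NQ\tilde F$ is a projection from the bounded $\mathbb R^p$-valued signals onto the baseline responses to bounded commands.*

A clip filter is therefore a projection with a causal factorization. The design has two steps: (i) weight the limits, so that an orthogonal projection can be used, and (ii) factor that projection causally, one time scale at a time.

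### A. Derivation of a Weighted Problem

A *$k$-term factorization* is an identity $I_m=\sum_{j=1}^kQ_jF_j$ with stable columns $Q_j$ and stable rows $F_j$. For a probability vector $\mu\in\mathbb R^p$, its cost is

$$J_\mu=\sum_j\|F_j\|_N\sum_i\mu_i\|e_i^TNQ_j\|. \tag{7}$$

**Lemma 2.** *Let Assumption 1 hold. Suppose that each strictly positive $\mu$ admits a factorization with at most $k$ terms and $J_\mu\le\Gamma$. Then, for every $\varepsilon>0$, there is a clip filter with at most $(p+1)k$ clips and price at most $\Gamma+\varepsilon$.*

Fix such a $\mu$ and let $M=\operatorname{diag}(\sqrt{\mu_i})$. Assumption 1 gives an inner–outer factorization [18]

$$MN=GR,\qquad G^\sim G=I_m, \tag{8}$$

where $G$, $R$ and $R^{-1}$ are stable and $G$ has degree at most $n$. The final bound increases with $n$, so we take this degree to be $n$. The case of constant $G$ is covered in Appendix B.

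Write the poles of $G$, with multiplicity, as $-a_1,\dots,-a_n$. For $s\in\mathbb C_+$, set

$$\sigma_\nu=\operatorname{Re}a_\nu,\quad d_\nu=|s+a_\nu|,\quad d=\min_\nu d_\nu,\quad \vartheta=\max_\nu\frac{\sigma_\nu d}{d_\nu^2}. \tag{9}$$

Then $\xi\le d$ and $\vartheta\le1$. For a $p\times p$ transfer matrix, let $[T]_\mu=\sum_{i,i'}\sqrt{\mu_i\mu_{i'}}\,\|T_{ii'}\|$.

**Lemma 3.** *The inner factor satisfies*

$$\iint|G'|^2\le\pi n,\qquad |G'(s)|\le2\sum_\nu\frac{\sigma_\nu}{d_\nu^2},\qquad [GG^\sim]_\mu\le\sqrt m+4n. \tag{10}$$

*If $G$ is scalar, then $\|G\|=\|G^\sim\|\le2n+1$.*

### B. Derivation of a Causal Factorization

The orthogonal projection $GG^\sim$ already has weighted gain linear in $n$. Using $G$ and $G^\sim$ directly as its factors can cost order $n^2$, because every time scale of one factor is multiplied by every time scale of the other. We avoid this with a partition of unity that separates time scales. It must be analytic in $\mathbb C_+$ to preserve causality.

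Let $\beta=1/(16\ln 3n)$. Using principal branches, define

$$\Psi_1=\sum_\nu(s+a_\nu)^{-1/4},\qquad \Psi_2=\sum_\nu\sigma_\nu^{1/4}(s+a_\nu)^{-1/2},$$

$$L=\Psi_1^{8\beta},\qquad \chi=\Psi_2^{4\beta}\Psi_1^{-4\beta}. \tag{11}$$

For $l\in\mathbb Z$, let

$$\varphi_l=\frac1{1+2^lL}-\frac1{1+2^{l+1}L},\qquad q_l=\chi\sqrt{\varphi_l},\qquad f_l=\frac{\sqrt{\varphi_l}}{\chi}. \tag{12}$$

Since $\operatorname{Re}L>0$, each $\varphi_l$ is analytic and zero-free in $\mathbb C_+$. We take the square root that is positive on the positive real axis. All these functions are real there, because the poles occur in conjugate pairs. The series $\sum_lq_lf_l=\sum_l\varphi_l$ telescopes to $1$ and converges absolutely and locally uniformly.

The function $L$ measures the local scale. The factor $\chi$ suppresses the scales at which $G$ is almost constant, of which there can be arbitrarily many.

Let $H_l$ be the sum of the principal parts of $f_lG^\sim$ at its poles in $\mathbb C_+$. It is real-rational and anticausal. Nevertheless $H_lG$ is stable, because

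$$H_lG=f_lI-(f_lG^\sim-H_l)G$$

is analytic in $\mathbb C_+$. The rows of $H_lMN=H_lGR$ can therefore be computed causally from the command. The design clips finitely many of these rows, together with the baseline outputs $Nr$.

Two lemmas bound the resulting gains. For $h>0$, put $w_h(s)=(\xi/h)^\beta+(h/\xi)^\beta$.

**Lemma 4.** *(a) Let $T$ be a bounded analytic vector function on $\mathbb C_+$ that tends to zero at infinity. If $\iint|T'|^2w_h<\infty$, then $T$ has a causal integrable kernel, and*

$$\|T\|_{1,2}^2\lesssim\beta^{-1}\iint|T'|^2w_h.$$

*(b) Let $f$ be bounded and analytic on $\mathbb C_+$, and let $H$ be the sum of the principal parts of $fG^\sim$ there. Then, for each $j$,*

$$\|e_j^TH\|_{1,2}^2\lesssim\beta^{-1}\iint|f|^2|G'e_j|^2w_h.$$

**Lemma 5.** *For every configuration of poles,*

$$\iint|G'|^2(\vartheta\xi/d)^{-2\beta}\lesssim n,\qquad \iint\vartheta^{2\beta}(d/\xi)^\beta d^{-2}\lesssim n/\beta. \tag{13}$$

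### C. Constraint Satisfaction and Price

**Theorem 1.** *There is an absolute constant $C_0$ such that every system (1) satisfying Assumption 1 has a clip filter with at most $(p+1)(p+mn+1)$ clips and price at most*

$$\sqrt m+C_0\,n\left(\ln3n+\sqrt{m\ln3n}\right). \tag{14}$$

The bound is unaffected by lightly damped modes, widely separated time scales, unstable poles close to unstable zeros, or nearly dependent limits. The theorem does not bound the dynamic order of $Q$.

### D. Closed-Loop Stability and Robustness Margins

The realization (4) acts only on the command. Every loop gain, and hence every gain and phase margin, equals that of the baseline for all patterns of saturated clips. The overall system is a cascade of stable linear systems and a Lipschitz map, so any two trajectories with the same command converge exponentially to each other.

The limits are guaranteed for the nominal model started from rest, and (4) does not react to gusts. If disturbances and initial conditions contribute at most $\delta<1$ to each $|z_i|$, multiplying $Q$ and dividing $F$ by $1-\delta$ restores the guarantee.

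## IV. Lower Bounds and CBF-ability

**Theorem 2.** *Consider the plant*

$$\dot x_\nu=25^\nu x_\nu+u,\quad \nu=1,\dots,n,\qquad z=u,$$

*with any stabilizing state feedback baseline. Every clip filter with $k$ clips has price at least*

$$\max\left\{\frac n2,\ \frac{n^2}{2k}\right\}. \tag{15}$$

*Conversely, every system with $p=m=1$ that satisfies Assumption 1 has a one-clip filter of price at most $(2n+1)^2$.*

The lower bound persists if decoupled limited inputs are added, since a filter for the larger system restricts to one for the first channel. For fixed $m$, the worst-case price therefore lies between $n/2$ and $O(n\ln 3n)$.

The next result shows that the minimum-phase requirement behind CBF-ability separates free designs from costly ones.

**Theorem 3.** *Let $p=m$ and let Assumption 1 hold. If $\det N$ has no zero in $\mathbb C_+$, then $\Lambda=1$. Otherwise $\Lambda\ge2$.*

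## V. Augmentation Design for Slow Commands

The price $\Lambda$ accounts for arbitrarily fast commands. For slow commands, only the trim geometry matters.

Let $X$ be the range of $N(0)$. Its *projection constant* $\lambda(X)$ is the smallest maximum absolute row sum of a matrix projecting $\mathbb R^p$ onto $X$. If $N(0)$ has full column rank, it is the value of the linear program

$$\lambda(X)=\min\{\|N(0)V\|:\ VN(0)=I_m\}. \tag{16}$$

**Theorem 4.** *If $N(0)$ has full column rank, then $\Lambda_0=\lambda(X)$. This value is approached with $p$ clips by taking $V$ optimal in (16), setting*

$$Q=\frac{1+\varepsilon\tau s}{1+\tau s}\,V,\qquad F=\frac{1+\tau s}{1+\varepsilon\tau s}\,N(0) \tag{17}$$

*with $\varepsilon>0$ small and $\tau$ large, and rescaling to satisfy (3).*

Known results on $m$-dimensional real spaces now translate into design limits. One always has $\lambda(X)\le\sqrt m$ [9], and the order $\sqrt m$ is attained by nearly Euclidean spaces [10]. The exact maxima in low dimensions are as follows [10–12].

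| Commands | Worst-case $\Lambda_0$ | Limits in a worst case | Fraction of envelope left untouched |
|---|---|---|---|
| 1 | $1$ | 1 | 100% |
| 2 | $4/3$ | 3 | 75% |
| 3 | $(1+\sqrt5)/2$ | 6 | about 61.8% |

## VI. Augmentations with General Switching Logic

Nested clips, selectors and quadratic programs need not satisfy Definition 1. They can do better than clip filters, but they cannot remove the growth in $n$ if their activation is decided by a moderate number of linear tests.

**Definition 3 (Guards).** A causal augmentation has *$k$ guards* if there is a stable $F$ with $k$ rows such that, starting from rest, $\pi=0$ for as long as all components of $Fr$ have remained in $[-1,1]$. Its price is $\|F\|_N$.

Nothing is assumed about the augmentation after a guard is crossed. A min-norm CBF quadratic program with $k$ constraints, each affine in $(x,u)$ and strictly satisfied at the origin, has $k$ guards. They are its normalized constraints evaluated along the baseline.

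**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every even $n\ge2$, there is a controllable single-input plant of order $n$ whose only limit is $|u|\le1$. For any stabilizing state feedback baseline, consider an augmentation with $k$ guards that respects this limit and keeps the state bounded, for every bounded command starting from rest. Its price is at least*

$$c\sqrt{n/\ln(kn)}.$$

For these plants, a price independent of $n$ requires exponentially many guards. Theorem 1 achieves price $O(n\ln 3n)$ with $O(n)$ guards.

## VII. Trade Studies

### A. Two Actuators and One Output Limit

Consider $\dot x=-x+u_1+u_2$ with $|u_1|,|u_2|,|x|\le1$ and baseline $u=r$. After one sign change, $X$ is the plane in $\mathbb R^3$ whose coordinates sum to zero. Averaging any projection over coordinate permutations gives $I-\frac13\mathbf 1\mathbf 1^T$ without increasing its norm. Hence $\Lambda_0=4/3$. This value is attained by

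$$w=\operatorname{sat}\!\left(\tfrac43\,[\,r_1,\ r_2,\ r_1+r_2\,]^T\right),\qquad u=\frac14\begin{bmatrix}2&-1&1\\-1&2&1\end{bmatrix}w.$$

All three limits hold from rest for every command. No clip filter, of any order or with any number of clips, leaves more than three quarters of the trim envelope, measured by scaling, free of saturation.

### B. An Unstable Plant with an Actuator Limit

Consider $\dot x=x+u$ with $|u|\le1$ and baseline $u=-2x+r$. Then $N=(s-1)/(s+1)$ and $\|N\|=\|N^{-1}\|=3$. The law $r+\pi=\frac13\operatorname{sat}(3r)$ is a clip filter of price $9$. Theorem 3 shows that no clip filter has price below $2$. Theorem 4 shows that the loss can be made arbitrarily small for sufficiently slow commands.

## VIII. Conclusions

Under a rank condition, linear filters and one bank of clips can enforce any finite set of symmetric input and output limits on a nominal linear system. The cost is early activation, measured by a causal projection constant. For a fixed number of commands, its worst case is linear in the system order up to a logarithm. For slow commands it reduces to a linear program on the trim map. Whether the logarithm in (14) is necessary, and the sharp joint dependence on $m$ and $n$, remain open.

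## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** Rescaling $Q$ and $F$ shows that $\Lambda=\inf\|NQ\|\|F\|_N$ over stable pairs with $QF=I$. If $F=\tilde FN$, then $\|F\|_N\le\|\tilde F\|$. Assumption 1 gives the bounded noncausal left inverse $(N^\sim N)^{-1}N^\sim$, so $\|F\|_N$ is always finite.

Conversely, consider continuous commands that vanish at $\pm\infty$. For each row $F_j$, the functional $Nr\mapsto(F_jr)(0)$ has norm at most $\|F_j\|_N$. The Hahn–Banach and Riesz theorems represent it by a vector measure of no larger norm. Time invariance then gives $F=\tilde FN$ with $\|\tilde F\|\le\|F\|_N$.

Finally, $NQ\tilde F$ has range in that of $N$, and $(NQ\tilde F)N=N$. ∎

**Proof of Lemma 2.** Associate with each factorization having at most $k$ terms the nonnegative vector

$$v_i=\sum_j\|F_j\|_N\|e_i^TNQ_j\|.$$

Suppose that no convex combination of these vectors has all entries below $\Gamma+\varepsilon$. Separation then gives a probability vector $\mu$ with $\mu^Tv\ge\Gamma+\varepsilon$ for all of them. For small $\eta>0$, the positive vector $(1-\eta)\mu+\eta\mathbf 1/p$ contradicts the hypothesis.

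Such a combination therefore exists, and by Carathéodory's theorem it needs at most $p+1$ factorizations. Multiply their columns by the convex weights and concatenate them. Discard zero rows, and rescale each remaining column–row pair so that $\|F_j\|_N=\Gamma+\varepsilon$. Then $QF=I$ and $\|NQ\|\le1$. ∎

**Proof of Lemma 3.** Let $g$ be the kernel of $G-G(\infty)$. Its Hankel operator has rank at most $n$ and norm at most one. Its squared Hilbert–Schmidt norm, $\int_0^\infty t|g|^2dt$, is therefore at most $n$. Plancherel's theorem gives

$$\iint|G'|^2=\pi\int_0^\infty t|g|^2dt\le\pi n.$$

A rational inner matrix extends to a square one of the same degree [18], which has a Blaschke–Potapov factorization [19]. Thus, with unit vectors $v_\nu$,

$$G(s)=\prod_{\nu=1}^n\left(I-\frac{2\sigma_\nu}{s+a_\nu}v_\nu v_\nu^*\right)G(\infty).$$

Each factor is contractive on $\mathbb C_+$, and its derivative has Frobenius norm $2\sigma_\nu/d_\nu^2$. The product rule gives the second bound.

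The third bound uses the argument of [8]. Let $\gamma(t)=C_be^{A_bt}B_b$ be a balanced realization of a kernel with degree at most $n$ and Hankel norm at most one. Both Gramians have trace at most $n$, so

$$\int_0^\infty|\gamma|\,dt\le2\int_0^\infty|C_be^{A_bt}|\,|e^{A_bt}B_b|\,dt\le2n.$$

This applies to the strictly causal part of $GG^\sim$ and, by symmetry, to its strictly anticausal part. The constant part is an orthogonal projection of rank $m$, with Frobenius norm $\sqrt m$. Since $\sum_{i,i'}\sqrt{\mu_i\mu_{i'}}|Y_{ii'}|\le|Y|$ for every matrix $Y$, the third bound follows. The same estimate applied to a scalar $G$ gives $\|G\|\le1+2n$, and the kernel of $G^\sim$ is its time reversal. ∎

**Proof of Lemma 4.** For any vector function $g$, the Cauchy–Schwarz inequality gives

$$\left(\int_0^\infty|g|\,dt\right)^2\le\frac{\pi}{2\beta}\int_0^\infty t\left[(ht)^\beta+(ht)^{-\beta}\right]|g|^2dt. \tag{18}$$

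(a) Since $w_h\ge2$, the derivative $T'$ is square integrable on $\mathbb C_+$. The Paley–Wiener theorem for Bergman spaces [20] represents it as the Laplace transform of a function $-tg(t)$ on $(0,\infty)$. For $b=\pm\beta$, Plancherel's theorem yields

$$\iint|T'|^2\xi^b=2\pi\int_0^\infty t^2|g|^2\int_0^\infty e^{-2\xi t}\xi^b\,d\xi\,dt\asymp\int_0^\infty t^{1-b}|g|^2dt.$$

By (18), $g$ is integrable with the stated bound. Its transform differs from $T$ by a constant, which is zero because both vanish at infinity.

(b) Let $\psi(t)$ be the kernel of $H$ at time $-t$, for $t>0$. We claim that

$$\psi(t)=-\frac1\pi\iint f(s)\,G'(s)^*\,e^{-st}. \tag{19}$$

Put $Y(s)=f(s)e^{-st}$ and let $\operatorname{Re}a>0$. On the line $s=\xi+\mathrm i\omega$, one has $\bar s=2\xi-s$. Closing the contour to the right gives

$$\int_{\mathbb R}\frac{Y(s)}{(\bar a+\bar s)^2}\,d\omega=-2\pi Y'(\bar a+2\xi).$$

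Integrating over $\xi>0$ gives $\iint Y(s)(\bar a+\bar s)^{-2}=\pi Y(\bar a)$. A partial fraction $C/(s+a)$ of $G$ contributes $C^*/(\bar a-s)$ to $G^\sim$, and hence $C^*Y(\bar a)$ to $\psi(t)$. This proves (19) for simple poles. Differentiation in $\bar a$ covers repeated poles.

Let $U=f\,(G'e_j)^*$, and let $\hat U(\xi,t)$ be its Fourier transform in $\omega$. By (19) and Cauchy–Schwarz in $\xi$,

$$|e_j^T\psi(t)|^2\lesssim\int_0^\infty e^{-2\xi t}\xi^{-b}d\xi\int_0^\infty|\hat U|^2\xi^b\,d\xi\lesssim t^{b-1}\int_0^\infty|\hat U|^2\xi^b\,d\xi.$$

Plancherel's theorem gives $\int_0^\infty t^{1-b}|e_j^T\psi|^2dt\lesssim\iint|U|^2\xi^b$ for $b=\pm\beta$. Now apply (18). ∎

**Proof of Lemma 5.** *First integral.* Put $v=\vartheta\xi/d=\max_\nu\sigma_\nu\xi/d_\nu^2\le1$. Where $v\ge n^{-8}$, one has $v^{-2\beta}\le e$, so this region contributes at most $e\pi n$ by (10).

Where $v<n^{-8}$, use $|G'|\le2nv/\xi$ and $2\beta\le1/4$ to obtain

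$$|G'|^2v^{-2\beta}\le4n^2v^{7/4}\xi^{-2}\le4\sum_\nu\left(\frac{\sigma_\nu\xi}{d_\nu^2}\right)^{3/2}\xi^{-2}.$$

After a translation and a scaling, the integral of each summand equals $\iint\xi^{-1/2}|s+1|^{-3}$, which is finite.

*Second integral.* Let $\mathcal M$ be the measure on $\mathbb C_+$ with density $(d/\xi)^\beta d^{-2}$. We show that, for every integer $\kappa\ge0$,

$$\mathcal M\{\vartheta\ge2^{-\kappa}\}\lesssim n(\kappa+1). \tag{20}$$

For $j\in\mathbb Z$, choose maximal $2^j$-separated subsets $\mathcal P_j$ of the poles, with $\mathcal P_{j+1}\subset\mathcal P_j$. They are obtained by starting from one pole at large $j$ and adding poles as $j$ decreases. The sets

$$\Delta(a,j)=\{s\in\mathbb C_+:\ 2^j\le d<2^{j+1},\ |s-a|\le3\cdot2^j\},\qquad a\in\mathcal P_j,$$

cover $\mathbb C_+$. Since $\xi\le d$, each has measure at most

$$2^{-2j}\cdot6\cdot2^j\int_0^{2^{j+1}}(2^{j+1}/\xi)^\beta d\xi\le13.$$

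It remains to count those that meet $\{\vartheta\ge2^{-\kappa}\}$.

At a point of such an intersection, some $\nu$ has $(\sigma_\nu/d_\nu)(d/d_\nu)\ge2^{-\kappa}$. Both factors are at most one, so

$$2^{j-\kappa}\le\sigma_\nu<2^{j+\kappa+1},\qquad |a+a_\nu|<2^{j+\kappa+3}. \tag{21}$$

Call $(a,j)$ *isolated* if no other point of $\mathcal P_j$ lies within $2^{j+\kappa+4}$ of $a$. For each $\nu$, (21) permits at most $2\kappa+2$ values of $j$, and at most one isolated $a$ for each value. Thus at most $n(2\kappa+2)$ isolated pairs occur.

To count the other pairs, put $j'=j+\kappa+6$. A nonisolated $a$ either belongs to $\mathcal P_j\setminus\mathcal P_{j'}$, or belongs to $\mathcal P_{j'}$ and has a neighbor in $\mathcal P_j\setminus\mathcal P_{j'}$ within $2^{j'}/4$. Distinct points of $\mathcal P_{j'}$ cannot share such a neighbor. Level $j$ therefore has at most $2(\#\mathcal P_j-\#\mathcal P_{j'})$ nonisolated pairs. The sum over $j$ telescopes to at most $2n(\kappa+6)$, which proves (20).

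Finally,

$$\int\vartheta^{2\beta}d\mathcal M=\int_0^1\mathcal M\{\vartheta^{2\beta}>\tau\}\,d\tau\lesssim n\int_0^1\left(1+\frac{\ln(1/\tau)}{\beta}\right)d\tau\lesssim\frac n\beta.\qquad∎$$

## Appendix B: Proofs of Theorems

**Proof of Theorem 1.** Fix a positive $\mu$. By Lemma 2, it suffices to construct a factorization with at most $p+mn+1$ terms whose cost has the form (14). If $G$ is constant, start at Step 4 with $E=G^T$, $\mathcal J=\emptyset$ and $S=0$.

*Step 1: Pointwise estimates.* Every summand of $\Psi_1$ and $\Psi_2$ has argument in $(-\pi/4,\pi/4)$. The modulus of each sum is therefore at least $1/\sqrt2$ times the sum of the moduli. Hence

$$\frac1{\sqrt2}\le d^{1/4}|\Psi_1|\le n,\qquad \frac1{\sqrt2}\le(d/\vartheta)^{1/4}|\Psi_2|\le n,\qquad \left|\frac{\Psi_i'}{\Psi_i}\right|\le\frac1d.$$

Since $n^\beta\le e^{1/16}$, it follows that $|L|\asymp d^{-2\beta}$ and $|\chi|\asymp\vartheta^\beta$.

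Write $\varphi_l=2^lL/[(1+2^lL)(1+2^{l+1}L)]$ and set $h_l=2^{l/(2\beta)}$. For $t>0$, one has $|1+tL|\ge\max\{1,t|L|\}$, so

$$|\varphi_l|\lesssim\min\{h_l/d,\ d/h_l\}^{2\beta},\qquad |q_l'|\lesssim\beta|q_l|/d. \tag{22}$$

In particular, $q_l$ is bounded and vanishes at infinity. Also $d\vartheta\ge\min_\nu\sigma_\nu$, so each $f_l$ is bounded.

Since $\xi\le d$, we have $w_{h_l}\le2(d/\xi)^\beta\max\{h_l/d,d/h_l\}^\beta$. The numbers $h_l^\beta$ form a geometric sequence with ratio $\sqrt2$. Therefore

$$\sum_l|\varphi_l|\,w_{h_l}\lesssim(d/\xi)^\beta. \tag{23}$$

*Step 2: Gains.* Apply Lemma 4 with $h=h_l$, and sum over $l\in\mathbb Z$ and $j=1,\dots,m$. Using $|Ge_j|\le1$, (22), (23) and Lemma 5,

$$\sum_{l,j}\|e_j^TH_l\|_{1,2}^2\lesssim\frac1\beta\iint|G'|^2\vartheta^{-2\beta}(d/\xi)^\beta\lesssim\frac n\beta,$$

$$\sum_{l,j}\|Ge_jq_l\|_{1,2}^2\lesssim\frac1\beta\iint\left(|G'|^2+\frac{m\beta^2}{d^2}\right)\vartheta^{2\beta}(d/\xi)^\beta\lesssim\frac n\beta+mn.$$

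Let $S_{lj}=\|Ge_jq_l\|_{1,2}\|e_j^TH_l\|_{1,2}$. By Cauchy–Schwarz,

$$S:=\sum_{l,j}S_{lj}\lesssim n\left(\ln3n+\sqrt{m\ln3n}\right). \tag{24}$$

*Step 3: Reduction to finitely many terms.* The principal parts in $\mathbb C_+$ of $q_le_je_j^TH_l$ equal those of $\varphi_le_je_j^TG^\sim$. Summed over $l$ and $j$, they converge absolutely to those of $G^\sim$. For fixed $j$, they depend only on $\varphi_l$ modulo the real polynomial $\prod_\nu(s-a_\nu)$. They therefore lie in a real space of dimension at most $mn$.

Richter's theorem [21] states that the integrals of $D$ integrable real functions can be reproduced by a nonnegative measure with at most $D$ atoms. Apply it to counting measure, with these principal parts and $S_{lj}$ as the functions. This gives a set $\mathcal J$ of at most $mn+1$ pairs and weights $c_{lj}\ge0$ such that $\sum_{\mathcal J}c_{lj}S_{lj}=S$ and

$$E=G^\sim-\sum_{\mathcal J}c_{lj}\,q_le_je_j^TH_l \tag{25}$$

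has no pole in $\mathbb C_+$.

If $q$ has a causal integrable kernel and $\operatorname{Re}a>0$, then so does $(q(s)-q(a))/(s-a)$. By repeated use of this fact, the anticausal part of each term in (25) is the sum of its principal parts. Thus $E$ is a constant plus the transform of a real, causal, integrable kernel.

*Step 4: The factorization.* Equations (8) and (25) give

$$I_m=R^{-1}G^\sim MN=\sum_{i=1}^p\big(\sqrt{\mu_i}R^{-1}Ee_i\big)\big(e_i^TN\big)+\sum_{\mathcal J}\big(c_{lj}R^{-1}e_jq_l\big)\big(e_j^TH_lMN\big). \tag{26}$$

All rows in (26) are stable, and

$$\|e_i^TN\|_N\le1,\qquad \|e_j^TH_lMN\|_N\le\sum_i\sqrt{\mu_i}\,\|(H_l)_{ji}\|\le\|e_j^TH_l\|_{1,2}.$$

For any column $Y$,

$$\sum_i\mu_i\|e_i^TNR^{-1}Y\|=\sum_i\sqrt{\mu_i}\,\|e_i^TGY\|.$$

Hence the second sum in (26) costs at most $S$, and the first costs at most $[GE]_\mu$. By (25) and Lemma 3,

$$[GE]_\mu\le[GG^\sim]_\mu+S\le\sqrt m+4n+S.$$

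The total cost is at most $\sqrt m+4n+2S$.

*Step 5: Rational columns.* Write (26) as $QF=I$. Stable rational functions are dense, in peak gain, among constants plus causal integrable kernels. Choose stable $\hat Q\to Q$. Eventually $\|I-\hat QF\|<1$, so $(\hat QF)^{-1}\hat Q$ is stable. It is an exact left inverse of $F$ and converges to $Q$. Its cost therefore converges to that of (26). Equation (24) and Lemma 2 complete the proof. ∎

**Proof of Theorem 2.** Here $N=\det(sI-A)/\det(sI-A+BK)$ has exactly the simple zeros $\zeta_\nu=25^\nu$. Consider a filter of price $\Pi$. Since $N$ is invertible on bounded signals, $\|F_j/N\|=\|F_j\|_N\le\Pi$. Define

$$\alpha_{j\nu}=\frac{F_j(\zeta_\nu)}{\zeta_\nu N'(\zeta_\nu)},\qquad b_{j\nu}=\zeta_\nu(NQ_j)'(\zeta_\nu).$$

The identity $QF=1$ gives

$$\sum_j\alpha_{j\nu}b_{j\nu}=1\quad\text{for each }\nu. \tag{27}$$

The kernel of $F_j/N$ at time $-t<0$ is $-\sum_\nu\alpha_{j\nu}\zeta_\nu e^{-\zeta_\nu t}$. The intervals $[1/(5\zeta_\nu),5/\zeta_\nu)$ are disjoint. The probability density $\zeta_\nu e^{-\zeta_\nu t}$ has mass $e^{-1/5}-e^{-5}>3/4$ on its own interval, and less than $1/4$ on all the others together. The triangle inequality on each interval gives

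$$\sum_\nu|\alpha_{j\nu}|\le2\Pi.$$

Next, $\sum_\nu\zeta_\nu te^{-\zeta_\nu t}\le1$ for $t\ge0$. Indeed, the two terms with $\zeta_\nu t$ nearest to $1$ on either side contribute at most $2/e$, and the rest contribute less than $1/10$. Integrating against the kernels of the $NQ_j$ gives

$$\sum_{j,\nu}|b_{j\nu}|\le\sum_j\|NQ_j\|\le1.$$

Summing (27) over $\nu$ now yields $n\le2\Pi$. Also, (27) implies $(\sum_j|\alpha_{j\nu}|)(\sum_j|b_{j\nu}|)\ge1$. Taking square roots and applying Cauchy–Schwarz over $\nu$ yields $n^2\le2k\Pi$.

For the converse, factor $N=GR$ as in (8). Take $Q=R^{-1}/\|G\|$ and $F=\|G\|R$. The price is $\|G\|\|G^\sim\|\le(2n+1)^2$ by Lemma 3. ∎

**Proof of Theorem 3.** The identity $N=(NQ)F$ shows that every price is at least one. If $\det N$ has no zero in $\mathbb C_+$, the choice $Q=N^{-1}$, $F=N$ attains one.

Otherwise, let $\det N(s_0)=0$ with $s_0\in\mathbb C_+$. For a filter of price $\Pi$, put $T=NQ$ and $\tilde F=FN^{-1}$. Then $\|T\|\le1$, $\|\tilde F\|=\Pi$ and $T(\infty)\tilde F(\infty)=I$. Every row of $T(\infty)$ therefore has absolute sum at least $1/\Pi$, so $\|T-T(\infty)\|\le1-1/\Pi$. The matrix

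$$T(s_0)\tilde F(\infty)=I+\big(T(s_0)-T(\infty)\big)\tilde F(\infty)$$

is singular. Hence $(1-1/\Pi)\Pi\ge1$, that is, $\Pi\ge2$. ∎

**Proof of Theorem 4.** Consider a filter with band-limited price $\Pi$. Constant commands belong to every band. The Hahn–Banach theorem, applied row by row, gives a matrix $W$ with $F(0)=WN(0)$ and $\|W\|\le\Pi$. Then $V=Q(0)W$ is feasible in (16), and $\|N(0)V\|\le\|NQ\|\|W\|\le\Pi$. Thus $\Lambda_\Omega\ge\lambda(X)$ for every $\Omega$.

Conversely, take (17), which satisfies $QF=I$. Write $N-N(0)=sE_1$ with $E_1$ stable. Since

$$Q=\left(\varepsilon+\frac{1-\varepsilon}{1+\tau s}\right)V,\qquad \left\|\frac{s}{1+\tau s}\right\|=\frac2\tau,$$

we have

$$\|NQ\|\le\lambda(X)+\varepsilon\|NV\|+\frac2\tau\|E_1V\|. \tag{28}$$

Fix $\varepsilon$ and $\tau$, and write $F-N=sE_2$ with $E_2$ stable. Let $r$ have spectrum in $[-\Omega,\Omega]$ and $\|Nr\|_\infty\le1$. Bernstein's inequality gives $\|\dot r\|_\infty\le\Omega\|r\|_\infty$. Since $r=VNr-VE_1\dot r$, we obtain $\|r\|_\infty\le2\|V\|$ for small $\Omega$. Consequently,

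$$\|Fr\|_\infty\le1+2\Omega\|E_2\|\|V\|.$$

Rescaling to satisfy (3) and letting $\Omega\downarrow0$ gives $\Lambda_0\le\|NQ\|$. Now let $\varepsilon\downarrow0$ and $\tau\to\infty$ in (28). ∎

**Proof of Theorem 5.** In complex coordinates, take

$$\dot\eta_\nu=(1+\mathrm i\omega_\nu)\eta_\nu+u,\qquad \omega_\nu=\nu+n\nu^2,\qquad \nu=1,\dots,n/2.$$

This is a controllable real plant of order $n$. If $|u|\le1$ and $\eta$ is bounded for $t\ge0$, then

$$\eta_\nu(0)=-\int_0^\infty e^{-(1+\mathrm i\omega_\nu)t}u(t)\,dt. \tag{29}$$

Periodizing $e^{-t}u(t)$ and applying Bessel's inequality gives $|\eta(0)|\le C_1$, for an absolute constant $C_1$.

*The guards have small coefficients.* Let the price be $\Pi$. A free motion with $u=0$ on $t<0$ is the baseline response to $r=Kx$. By linearity, causality and time invariance, guard $j$ along this motion equals $\operatorname{Re}\sum_\nu c_{j\nu}\eta_\nu(t)$, for a fixed vector $c_j$.

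Any input with $|u|\le1$ that vanishes for $t<0$ defines, through (29), a trajectory bounded on $\mathbb R$. Its command $r=u+Kx$ satisfies $\|Nr\|_\infty\le1$. Evaluating guard $j$ as $t\uparrow0$ and maximizing over $u$ gives

$$\int_0^\infty e^{-t}|g_j(t)|\,dt\le\Pi,\qquad g_j(t)=\operatorname{Re}\sum_\nu c_{j\nu}e^{-\mathrm i\omega_\nu t}.$$

The sum $\omega_\nu+\omega_{\nu'}$ determines both $\nu+\nu'$ and $\nu^2+\nu'^2$, and hence the unordered pair $\{\nu,\nu'\}$. With normalized measure on a period, this gives $\|g_j\|_{L_4}^4\le2|c_j|^4$. Also $\|g_j\|_{L_2}^2=|c_j|^2/2$. Hölder's inequality yields

$$\|g_j\|_{L_1}\ge\|g_j\|_{L_2}^3\big/\|g_j\|_{L_4}^2\ge|c_j|/4.$$

Therefore $|c_j|\lesssim\Pi$.

*A large free motion avoids every guard.* Choose independent random signs $\epsilon_\nu$ and consider the $k$ polynomials $\operatorname{Re}\sum_\nu c_{j\nu}\epsilon_\nu e^{\mathrm i\omega_\nu t}$. Their degrees are at most $n^3$. By Bernstein's inequality, the maximum modulus of each is at most twice its maximum on a uniform grid of $7n^3$ points. Hoeffding's inequality and a union bound give signs for which all of them are bounded by $C_2\Pi\sqrt{\ln(kn)}$, with $C_2$ absolute.

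Take the free motion $\eta_\nu(t)=a\epsilon_\nu e^{(1+\mathrm i\omega_\nu)t}$ on $t<0$, with any $a>0$ satisfying

$$aC_2\Pi\sqrt{\ln(kn)}\le1/2.$$

All guards stay in $[-1/2,1/2]$. Set the command to zero before time $-t_0$ and after time $0$. Since the baseline and the guards are stable, this changes the state and the guards on $t<0$ by $O(e^{-t_0})$. For large $t_0$, the system starts from rest and the augmentation is zero until time $0$.

The augmentation must then keep the state bounded with $|u|\le1$, which requires $|\eta(0)|\le C_1$. Letting $t_0\to\infty$ gives $a\sqrt{n/2}\le C_1$ for every such $a$. Hence $\Pi\ge c\sqrt{n/\ln(kn)}$. ∎

## References

1. M. Menner and E. Lavretsky, "Control of Linear Dynamical Systems with Operational Constraints," arXiv:2611.10214, 2026.
2. A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control Barrier Function Based Quadratic Programs for Safety Critical Systems," *IEEE Trans. Automatic Control*, Vol. 62, 2017.
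3. S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and Explicit Safety Filters for Control Barrier Functions in Linear Systems," arXiv:2604.04235, 2026.
4. P. A. Fisher and A. M. Annaswamy, "Analytical Construction of CBF-Based Safety Filters for Simultaneous State and Input Constraints," *IEEE Conference on Decision and Control*, 2025.
5. J. Yoon et al., "Feasibility of Simultaneous Input-Output Constraints for Tracking in a Class of LTI Systems," Parts I and II, arXiv:2610.02151 and arXiv:2610.04742, 2026.
6. E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and Command Governors for Systems with Constraints: A Survey on Theory and Applications," *Automatica*, Vol. 75, 2017.
7. M. A. Dahleh and I. J. Diaz-Bobillo, *Control of Uncertain Systems: A Linear Programming Approach*, Prentice Hall, 1995.
8. K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and Approximation of Linear Infinite-Dimensional Systems with Error Bounds," *SIAM J. Control Optim.*, Vol. 26, 1988.
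9. M. I. Kadec and M. G. Snobar, "Some Functionals over a Compact Minkowski Space," *Math. Notes*, Vol. 10, 1971.
10. B. Grünbaum, "Projection Constants," *Trans. Amer. Math. Soc.*, Vol. 95, 1960.
11. B. L. Chalmers and G. Lewicki, "A Proof of the Grünbaum Conjecture," *Studia Math.*, Vol. 200, 2010.
12. B. Deręgowska and B. Lewandowska, "A Simple Proof of the Grünbaum Conjecture," *J. Funct. Anal.*, Vol. 285, 2023.
13. N. K. Nikolski, "Condition Numbers of Large Matrices and Analytic Capacities," *St. Petersburg Math. J.*, Vol. 17, 2006.
14. V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.
15. P. W. Jones, "$L^\infty$ Estimates for the $\bar\partial$ Problem in a Half-Plane," *Acta Math.*, Vol. 150, 1983.
16. R. Salem and A. Zygmund, "Some Properties of Trigonometric Series Whose Terms Have Random Signs," *Acta Math.*, Vol. 91, 1954.
17. W. Rudin, "Trigonometric Series with Gaps," *J. Math. Mech.*, Vol. 9, 1960.
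18. K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996, Chap. 13.
19. V. P. Potapov, "The Multiplicative Structure of $J$-Contractive Matrix Functions," *Amer. Math. Soc. Transl. (2)*, Vol. 15, 1960.
20. P. Duren, E. A. Gallardo-Gutiérrez, and A. Montes-Rodríguez, "A Paley–Wiener Theorem for Bergman Spaces with Application to Invariant Subspaces," *Bull. London Math. Soc.*, Vol. 39, 2007.
21. K. Schmüdgen, *The Moment Problem*, Springer, 2017, Theorem 1.24.
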